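# Sharp Minimax Theorems under Convex Constraints on the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thieu and Yen proved a minimax theorem for $J(x+y)-\frac L2\|y\|^2$ when $\nabla J$ is $L$-Lipschitz. Their constant is exactly the one required by quadratic functions. We ask whether quadratic functions decide the minimax equality under every convex constraint $\nabla^2J\in\mathcal K$. They do on the line, but not in any higher dimension. However, it always suffices to test those with Hessian in $\mathcal K+c_n(\mathcal K-\mathcal K)$. We find the least such constant $c_n$ and show that it is below $1/2$ in every dimension. The proof also gives a sharp, dimension-free gradient estimate for nonnegative functions with bounded Laplacian.

## 1. Introduction

A minimax theorem for $f:X\times Y\to\mathbb R$ asserts that
$$\sup_{y\in Y}\inf_{x\in X}f(x,y)=\inf_{x\in X}\sup_{y\in Y}f(x,y).\tag{1}$$
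The left side never exceeds the right side. They agree whenever $f$ has a *saddle point*, meaning a pair $(\bar x,\bar y)$ with $f(\bar x,y)\le f(\bar x,\bar y)\le f(x,\bar y)$ for all $x$ and $y$. The theorems of von Neumann [10] and Sion [7] derive (1) from convexity or quasiconvexity. Topological minimax theorems, such as those of Ricceri [6], use connectedness instead.

We study $f(x,y)=J(x+y)-\varphi(y)$, where $x\in\mathbb R^n$ and $y\in Y\subset\mathbb R^n$. For this function, (1) reads
$$\inf_{x}J(x)-\inf_{y\in Y}\varphi(y)=\inf_{x}\,\sup_{y\in Y}\big(J(x+y)-\varphi(y)\big).\tag{2}$$
For a quadratic penalty with coefficient $\lambda\ge0$, it becomes
$$\inf_{x}J(x)-\frac\lambda2\inf_{y\in Y}\|y\|^2=\inf_{x}\,\sup_{y\in Y}\Big(J(x+y)-\frac\lambda2\|y\|^2\Big).\tag{3}$$

Answering a question of Ricceri, Thieu and Yen [8] proved (3) with $\lambda=L$ when $Y$ is closed and convex, $J$ has a global minimizer, and $\nabla J$ is $L$-Lipschitz. Their proof uses the concavity of $f(x,\cdot)$.

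The Lipschitz condition confines $\nabla^2J$ to a ball of the operator norm. The value $\lambda=L$ is already forced by the functions
$$q_A(x):=\tfrac12\langle Ax,x\rangle$$
with $A$ positive definite and in that ball. So, in Ricceri's problem, no function behaves worse than a convex quadratic one. It is natural to ask whether this is a general principle.

**Problem 1.** *Let $\mathcal K$ be a closed convex set of symmetric $n\times n$ matrices which contains a positive definite matrix. Suppose that (2) holds for $q_A$ whenever $A\in\mathcal K$ is positive definite. Does (2) hold for every $J$ which has a global minimizer and satisfies $\nabla^2J\in\mathcal K$? If not, what is the least $c\ge0$ for which it always suffices to test the positive definite matrices in*
$$\mathcal K_c:=\mathcal K+c(\mathcal K-\mathcal K)\,?$$

We show that the least constant is an explicit integral $c_n$, and that
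$$0=c_1<c_2\le c_3\le c_4=\tfrac14\le c_5\le\dots<\tfrac12 .$$
No convexity of $Y$ or $\varphi$ is needed. The worst constraints are the bounds $\alpha\le\Delta J\le\beta$, under which (3) holds with $\lambda=\beta+c_n(\beta-\alpha)$. In particular, *the single scalar bound $|\Delta J|\le L$ gives (3) with $\lambda=2L$ in every dimension*. Under this bound, $f(x,\cdot)$ may fail to be concave for every $\lambda$.

The closest earlier estimates concern functions $u\ge0$ with $|\Delta u|\le L$. Their quadratic growth away from a zero is a basic fact about the obstacle problem; see Caffarelli [1]. Li and Nirenberg [5] extended the inequality of Glaeser [4] to such functions, proving $\|\nabla u\|^2\le C(n)Lu$. Capuzzo Dolcetta and Vitolo [2] treated fully nonlinear operators. These results are local and rest on Harnack's inequality, and their constants depend on $n$.

For functions on the whole space, we obtain both estimates with the best coefficient of $\beta-\alpha$. One consequence is that $\|\nabla u\|^2\le6Lu$ for every $n$. For bounded functions, a dimension-free Landau inequality with the Laplacian is due to Timofeev [9]. As in that line of work, we use a Green representation. Our starting point is the classical fact that $u(re_1)/r$ is nonincreasing in $r$ when $u$ is positive and harmonic in $\{x_1>0\}$.

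Section 2 contains the theorems and their proofs, Section 3 gives an example in the plane, and Section 4 describes what remains open.

## 2. Main Results

We begin with two remarks on the formulation of Problem 1.

**Remark 2.1.** For continuous $J$, the notation $\nabla^2J\in\mathcal K$ means that $\nabla^2(J*\eta)$ takes values in $\mathcal K$ for every nonnegative $\eta\in C_c^\infty(\mathbb R^n)$ of integral one. For $C^2$ functions this is the pointwise condition. For $\mathcal K=\{A:\alpha\le\operatorname{tr}A\le\beta\}$, it means that $\alpha\le\Delta J\le\beta$ in the sense of distributions. In that case $J\in W^{2,p}_{\rm loc}$ for all $p<\infty$, so $J\in C^1$; see [3, Chapters 7 and 9].

**Remark 2.2.** Let $x_*$ be a global minimizer of $J$, and let $m=\inf_Y\varphi$ be finite.

(i) Suppose that a point $\bar y$ satisfies
$$J(x_*+y-\bar y)-J(x_*)\le\varphi(y)-m\qquad\forall y\in Y.\tag{4}$$
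Taking $x=x_*-\bar y$ on the right side of (2) shows that (2) holds. If moreover $\bar y\in Y$ and $\varphi(\bar y)=m$, then $(x_*-\bar y,\bar y)$ is a saddle point.

(ii) Suppose that
$$J(x_*+h)-J(x_*)\le\frac\lambda2\|h\|^2\qquad\forall h.\tag{5}$$
Let $Y$ be nonempty, closed and convex, and let $\bar y$ be its point of least norm. Then $\|y-\bar y\|^2\le\|y\|^2-\|\bar y\|^2$ on $Y$. By (i), equality (3) holds and $(x_*-\bar y,\bar y)$ is a saddle point. Both (i) and (ii) are valid in Hilbert spaces.

(iii) Let $J$ be continuous and coercive on $\mathbb R^n$, with $J(0)=0$ and $J>0$ elsewhere. If $J(e_1)>\lambda/2\ge0$, then (3) fails for the segment $Y=[0,e_1]$. Indeed, the left side is $0$. The right side is at least the minimum of the function $\max\{J(x),\,J(x+e_1)-\lambda/2\}$, which is continuous, coercive and everywhere positive.

We now define the constants. Write $x=(x_1,x')$ and $\Pi=\{x_1>0\}$. Let $\omega_n$ be the area of the unit sphere in $\mathbb R^n$, with $\omega_1=2$. Let $E$ be the radial fundamental solution of $-\Delta$, and put
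$$\psi(x)=-\partial_1E(x)=\frac{x_1}{\omega_n\|x\|^n}.$$
The errors of the midpoint and trapezoidal rules for $\psi$ are the almost everywhere defined functions
$$v(x)=\int_{-1}^1\psi(x+te_1)\,dt-2\psi(x),$$
$$w(x)=\psi(x+e_1)+\psi(x-e_1)-\int_{-1}^1\psi(x+te_1)\,dt.$$
With $t^\pm=\max\{\pm t,0\}$, set
$$c_n:=2\int_\Pi v^+\,dx,\qquad d_n:=2\int_\Pi w^+\,dx.\tag{6}$$
Finally, let $g_\sigma$ be the centered Gaussian density on $\mathbb R$ with variance $\sigma^2$, and set
$$M_\sigma(\xi)=\int_{-1}^1g_\sigma(\xi+t)\,dt-2g_\sigma(\xi),\qquad c_\infty:=2\int_0^\infty\sigma\max_{\xi>0}M_\sigma(\xi)\,d\sigma.$$

**Lemma 2.3.** *The sequence $(c_n)$ is nondecreasing and converges to $c_\infty$. Moreover,*
$$c_1=0,\qquad c_2>0,\qquad c_4=\tfrac14,\qquad c_\infty<0.46,\qquad \sup_nd_n<0.88.$$

*Proof.* Put $G_\sigma(x')=\prod_{i\ge2}g_\sigma(x_i)$. The substitution $s=\|x\|^2/(2\sigma^2)$ gives
$$\psi(x)=-\int_0^\infty g_\sigma'(x_1)\,G_\sigma(x')\,\sigma\,d\sigma.$$
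Let
$$T_\sigma(\xi)=g_\sigma(\xi+1)+g_\sigma(\xi-1)-\int_{-1}^1g_\sigma(\xi+t)\,dt,$$
and put $v_\sigma=-M_\sigma'$ and $w_\sigma=-T_\sigma'$. By Fubini's theorem, for almost every $x$,
$$v(x)=\int_0^\infty v_\sigma(x_1)G_\sigma(x')\,\sigma\,d\sigma,\qquad w(x)=\int_0^\infty w_\sigma(x_1)G_\sigma(x')\,\sigma\,d\sigma.\tag{7}$$
Thus the function $v$ in dimension $n$ is obtained from the one in dimension $n+1$ by integrating out the last variable. Hence $c_n\le c_{n+1}$.

With $\tau=\xi/\sigma^2$ and $\kappa=\exp(-1/(2\sigma^2))$, differentiation gives
$$v_\sigma(\xi)=2g_\sigma(\xi)\,(\kappa\sinh\tau-\tau),$$
$$w_\sigma(\xi)=2\kappa g_\sigma(\xi)\big(\tau\cosh\tau-(1+\sigma^{-2})\sinh\tau\big).$$
Both $\sinh\tau/\tau$ and $\tau\coth\tau$ increase strictly from $1$ to $\infty$. So $v_\sigma$ and $w_\sigma$ each change sign exactly once on $(0,\infty)$, from negative to positive. Since $M_\sigma$ and $T_\sigma$ vanish at infinity,
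$$\int_0^\infty v_\sigma^+\,d\xi=\max_{\xi>0}M_\sigma,\qquad\int_0^\infty w_\sigma^+\,d\xi=\max_{\xi>0}T_\sigma.$$

Let $a=\max g_1''=2(2\pi)^{-1/2}\exp(-3/2)=0.1780\ldots$. The error formulas for the two quadrature rules give
$$M_\sigma\le\frac{a}{3\sigma^3},\qquad T_\sigma\le\frac{2a}{3\sigma^3}.$$
Clearly $M_\sigma\le1$. For $\xi>0$ and $|t|\le1$ we have $g_\sigma(\xi+t)\ge g_\sigma(\xi+1)$, so $T_\sigma(\xi)\le g_\sigma(\xi-1)\le1/(\sigma\sqrt{2\pi})$. Since $G_\sigma$ has integral one, (7) yields
$$c_n\le c_\infty\le2\int_0^\infty\min\Big\{\sigma,\frac a{3\sigma^2}\Big\}\,d\sigma=3\Big(\frac a3\Big)^{2/3}<0.46,$$
$$d_n\le2\int_0^\infty\min\Big\{\frac1{\sqrt{2\pi}},\frac{2a}{3\sigma^2}\Big\}\,d\sigma=4\Big(\frac{2a}{3\sqrt{2\pi}}\Big)^{1/2}<0.88.$$

To find the limit, let $S=\{(\xi,\sigma)\in(0,\infty)^2:v_\sigma(\xi)>0\}$. The function $\sigma v_\sigma(\xi)$ is integrable on $(0,\infty)^2$, because
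$$\int_0^\infty|v_\sigma|\,d\xi=2\max_{\xi>0} M_\sigma-M_\sigma(0),\qquad |M_\sigma(0)|=O(\min\{\sigma^{-1},\sigma^{-3}\}).$$
For $n\ge2$, integrate $v$ over the set where $(x_1,\|x'\|/\sqrt{n-1})\in S$. By (7),
$$c_n\ge2\int_0^\infty\!\!\int_0^\infty\sigma v_\sigma(\xi)\,\mathbb P\big((\xi,\sigma Z_n)\in S\big)\,d\xi\,d\sigma,$$
where $Z_n$ is the root mean square of $n-1$ independent standard Gaussian variables. Since $Z_n\to1$ in probability, the probability in the integrand tends to $\mathbf 1_S(\xi,\sigma)$ wherever $v_\sigma(\xi)\ne0$. By dominated convergence, the right side tends to $c_\infty$.

For $n=1$ we have $v(x)=\min\{x,1\}-1\le0$ on $\Pi$, so $c_1=0$. For $n\ge2$, the function $v(x)=E(x-e_1)-E(x+e_1)-2\psi(x)$ is positive near $e_1$, so $c_n>0$.

For $n=4$ and $\rho=\|x'\|$, the last formula becomes
$$v(x)=\frac{x_1}{\pi^2}\left(\frac1{(x_1^2+\rho^2-1)^2+4\rho^2}-\frac1{(x_1^2+\rho^2)^2}\right).$$
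On $\Pi$, this is positive exactly when $x_1^2>\rho^2+\frac12$. Integrate against $4\pi\rho^2\,dx_1\,d\rho$, first in the variable $x_1^2$. Then put $t=2\rho$ and use $\operatorname{arccot}\frac{t^2-1}{2t}=2\operatorname{arccot}t$, where $\operatorname{arccot}$ takes values in $(0,\pi)$. This gives
$$c_4=\frac1\pi\int_0^\infty\Big(t\operatorname{arccot}t-\frac{t^2}{1+t^2}\Big)dt=\frac1{2\pi}\Big[t^2\operatorname{arccot}t-t+\arctan t\Big]_0^\infty=\frac14.\qquad\Box$$

Our first minimax theorem assumes only a bound on the Laplacian.

**Theorem 2.4.** *Let $\alpha\le\beta$ be real numbers, and let $J:\mathbb R^n\to\mathbb R$ be a continuous function such that:*

*(a) $J$ has a global minimizer $x_*$;*

*(b) $\alpha\le\Delta J\le\beta$.*

*If $\lambda\ge\beta+c_n(\beta-\alpha)$, then (5) holds. Hence, for every nonempty closed convex set $Y$, equality (3) holds and $J(x+y)-\frac\lambda2\|y\|^2$ has a saddle point on $\mathbb R^n\times Y$.*

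*The constant $c_n$ is optimal. For each $c<c_n$, equality (3) can fail with $\lambda=\beta+c(\beta-\alpha)$, even if $Y$ is a segment and $J$ is coercive with a Lipschitz gradient.*

*Proof.* For $0\le r\le2$, put
$$k_r(x)=\int_{-1}^1\psi(x+rte_1)\,dt.$$
Then $k_1-k_0=v$. For $r>0$,
$$rk_r(x)=\int_{-r}^r\psi(x+te_1)\,dt=E(x-re_1)-E(x+re_1)\tag{8}$$
is the Green function of $\Pi$ with pole $re_1$. The corresponding Poisson kernel is $rp_r$, where
$$p_r(\xi)=\frac2{\omega_n}\big(r^2+\|\xi\|^2\big)^{-n/2}\qquad(\xi\in\partial\Pi).$$
For $n=1$, integration over $\partial\Pi$ means evaluation at $0$.

**Claim 1.** *The map $r\mapsto k_r-k_0$ is continuous from $[0,2]$ into $L^1(\Pi)$, and it has derivative $w$ at $r=1$.*

The function $\psi$ is locally integrable, and translations are continuous in $L^1_{\rm loc}$. Together with (8), this proves both assertions in $L^1_{\rm loc}$.

For $\|x\|\ge4$, apply Taylor's formula in the definition of $k_r$. The linear term is odd in $t$ and integrates to zero. Since $\psi$ is homogeneous of degree $1-n$, we get
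$$|k_r-k_0|+|\partial_rk_r|+\|x\|\,\|\nabla(k_r-k_0)\|=O(\|x\|^{-n-1})\tag{9}$$
uniformly in $r\in[0,2]$. This bound is integrable at infinity, and the claim follows.

**Claim 2.** *If $u\ge0$ is continuous on $\mathbb R^n$ and $\alpha\le\Delta u\le\beta$, then for $0<r<s\le2$,*
$$\frac{u(se_1)}s-\frac{u(re_1)}r\le\frac\beta2(s-r)+(\beta-\alpha)\int_\Pi(k_s-k_r)^+\,dx.\tag{10}$$

Let $L=\max\{|\alpha|,|\beta|\}$. By the mean value inequalities, the average of $u$ over a ball of radius $R$ differs from its value at the center by at most $LR^2$. If $\|x\|=R$, then $B(x,R)\subset B(0,2R)$. Since $u\ge0$, this gives
$$u(x)\le2^n\big(u(0)+4LR^2\big)+LR^2.$$
So $u(x)=O(\|x\|^2)$ at infinity. The constant in this rough bound will not enter the result.

Fix $\chi\in C_c^\infty(B(0,2))$ equal to $1$ on $B(0,1)$, and put $\chi_R=\chi(\cdot/R)$ for $R\ge4$. Green's representation formula extends to $\chi_Ru$ by mollification and gives
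$$\frac{u(re_1)}r=\int_{\partial\Pi}p_r\,\chi_Ru-\int_\Pi k_r\,\Delta(\chi_Ru).$$
Subtract this from the same formula for $s$, and write $k=k_s-k_r$. Since $k=0$ on $\partial\Pi$, integration by parts and (9) bound the terms containing derivatives of $\chi_R$:
$$\int_\Pi k\big(2\langle\nabla\chi_R,\nabla u\rangle+u\Delta\chi_R\big)=-\int_\Pi u\big(2\langle\nabla k,\nabla\chi_R\rangle+k\Delta\chi_R\big)=O(1/R).$$
Also, $p_s-p_r=O(\|\xi\|^{-n-2})$, so $(p_s-p_r)u$ is integrable on $\partial\Pi$. Letting $R\to\infty$, we obtain
$$\frac{u(se_1)}s-\frac{u(re_1)}r=\int_{\partial\Pi}(p_s-p_r)\,u-\int_\Pi k\,\Delta u.$$

Applied to $x_1^2/2$, this identity shows that $\int_\Pi k=-(s-r)/2$. For a general $u$, the boundary integral is nonpositive because $p_s\le p_r$. Moreover,
$$-\int_\Pi k\,\Delta u=\frac\beta2(s-r)+\int_\Pi k\,(\beta-\Delta u).$$
Since $0\le\beta-\Delta u\le\beta-\alpha$, the claim is proved.

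Now let $h\ne0$, and choose an orthogonal matrix $U$ with $Ue_1=h/\|h\|$. Claim 2 applies to
$$u(z)=\|h\|^{-2}\big(J(x_*+\|h\|Uz)-J(x_*)\big).$$
This function is $C^1$ and has a zero minimum at $0$, so $u(re_1)/r\to0$ as $r\downarrow0$. Take $s=1$ in (10) and let $r\downarrow0$. By Claim 1,
$$2u(e_1)\le\beta+c_n(\beta-\alpha).$$
This proves (5). The minimax assertions follow from Remark 2.2(ii).

It remains to prove optimality. Let $F\in C_c^\infty(\Pi)$ satisfy $0\le F\le1$, and let $\widetilde F$ be its extension to $\mathbb R^n$ which is odd in $x_1$. Put
$$V=E*\widetilde F-x_1\int_\Pi k_0F\,dx.$$
Then $V$ is smooth and odd in $x_1$, and $\Delta V=-\widetilde F$. Its second derivatives $\partial_iE*\partial_j\widetilde F$ are bounded. By (8), $V(re_1)=r\int_\Pi(k_r-k_0)F$. Claim 1 therefore gives
$$\partial_1V(0)=0,\qquad V(e_1)=\int_\Pi vF,\qquad\partial_1V(e_1)-V(e_1)=\int_\Pi wF.\tag{11}$$
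In particular, $|\partial_1V(x)|\le C\|x\|$ for some $C$. Since $V=0$ on $\partial\Pi$, it follows that $|V(x)|\le C|x_1|\,\|x\|$.

For $0<\varepsilon\le\frac12$, define
$$J_\varepsilon(x)=\frac12x_1^2-\frac\varepsilon2(x_1^-)^2+\varepsilon V(x)+(C^2+1)\varepsilon^2\|x\|^2.\tag{12}$$
This function has a Lipschitz gradient, vanishes at $0$, and satisfies
$$J_\varepsilon(x)\ge\Big(\frac{|x_1|}2-C\varepsilon\|x\|\Big)^2+\varepsilon^2\|x\|^2\ge\varepsilon^2\|x\|^2.$$

Put $\beta_\varepsilon=1+2n(C^2+1)\varepsilon^2$ and $\alpha_\varepsilon=\beta_\varepsilon-\varepsilon$. Then
$$\Delta J_\varepsilon(x)=\begin{cases}\beta_\varepsilon-\varepsilon F(x)&\text{if }x_1>0,\\ \alpha_\varepsilon+\varepsilon F(-x_1,x')&\text{if }x_1<0,\end{cases}$$
so $\alpha_\varepsilon\le\Delta J_\varepsilon\le\beta_\varepsilon$.

Given $c<c_n$, definition (6) lets us choose $F$ with $2\int_\Pi vF>c$. For small $\varepsilon$, (11) then gives
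$$2J_\varepsilon(e_1)=1+2\varepsilon\int_\Pi vF+O(\varepsilon^2)>\beta_\varepsilon+c(\beta_\varepsilon-\alpha_\varepsilon)>0.$$
By Remark 2.2(iii), equality (3) fails for $J_\varepsilon$ and $Y=[0,e_1]$. $\Box$

The same two claims give the gradient estimate announced in Section 1.

**Theorem 2.5.** *If $u:\mathbb R^n\to[0,\infty)$ is continuous and $\alpha\le\Delta u\le\beta$, then*
$$\|\nabla u\|^2\le2\big(\beta+d_n(\beta-\alpha)\big)\,u,$$
*and $d_n$ cannot be replaced by a smaller number. In particular, $|\Delta u|\le L$ implies $\|\nabla u\|^2\le6Lu$ in every dimension.*

*Proof.* Put $\mu=\beta+d_n(\beta-\alpha)$. Take $r=1$ in (10), divide by $s-1$, and let $s\downarrow1$. By Claim 1,
$$\partial_1u(e_1)-u(e_1)\le\mu/2.$$
Apply this to $z\mapsto t^{-2}u(x+tU(z-e_1))$, for all $t>0$ and all orthogonal $U$. We get
$$\|\nabla u(x)\|\le\frac{u(x)}t+\frac{\mu t}2\qquad\forall t>0.$$
This forces $\mu\ge0$, and minimizing over $t$ proves the estimate.

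For the functions (12), formula (11) gives
$$\frac{(\partial_1J_\varepsilon(e_1))^2}{2J_\varepsilon(e_1)}=1+2\varepsilon\int_\Pi wF+O(\varepsilon^2).$$
If $d<d_n$, choose $F$ with $2\int_\Pi wF>d$. For small $\varepsilon$, the quotient exceeds $\beta_\varepsilon+d(\beta_\varepsilon-\alpha_\varepsilon)$. The last assertion follows from $d_n<1$. $\Box$

Because the constants $c_n$ are bounded, Theorem 2.4 passes to infinite dimensions.

**Theorem 2.6.** *Let $\mathcal H$ be a real Hilbert space with orthonormal basis $(e_i)_{i\ge1}$, and let $J\in C^2(\mathcal H)$ have a global minimizer $x_*$. Suppose that the series $\sum_i\langle\nabla^2J(x)e_i,e_i\rangle$ converges uniformly on $\mathcal H$ to a function with values in $[\alpha,\beta]$.*

*If $\lambda\ge\beta+c_\infty(\beta-\alpha)$, then (3) holds and a saddle point exists for every nonempty closed convex set $Y\subset\mathcal H$. The constant $c_\infty$ is optimal.*

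*Proof.* Let $\mathcal H_n=\operatorname{span}\{e_1,\dots,e_n\}$. The Laplacian of the restriction of $J$ to $x_*+\mathcal H_n$ lies in $[\alpha-\delta_n,\beta+\delta_n]$ for large $n$, where $\delta_n\to0$. Fix $h\in\bigcup_j\mathcal H_j$, apply Theorem 2.4 on $x_*+\mathcal H_n$, and let $n\to\infty$. This gives (5) for such $h$, and then for all $h\in\mathcal H$ by continuity. Remark 2.2(ii) now applies.

If $c<c_\infty$, then $c<c_n$ for some $n$. Take the counterexample $J_\varepsilon$ on $\mathbb R^n$. Its gradient is Lipschitz, so its convolutions with even mollifiers converge to it uniformly. These convolutions are smooth and coercive, and they obey the same Laplacian bounds. Both sides of (3) are continuous under uniform convergence, so one of the convolutions violates (3). Its composition with the orthogonal projection onto $\mathcal H_n$ is a counterexample on $\mathcal H$. $\Box$

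We can now solve Problem 1. A separation argument reduces an arbitrary convex constraint to a Laplacian bound in suitable coordinates.

**Theorem 2.7.** *Let $\mathcal K$ be a closed convex set of symmetric $n\times n$ matrices which contains a positive definite matrix. Let $Y\subset\mathbb R^n$ be any nonempty set, and let $\varphi:Y\to\mathbb R$ be bounded below. Suppose that (2) holds for $q_A$ whenever $A\in\mathcal K_{c_n}$ is positive definite. Then (2) holds for every continuous $J$ such that:*

*(a) $J$ has a global minimizer $x_*$;*

*(b) $\nabla^2J\in\mathcal K$.*

*If $\varphi$ attains its minimum at $\bar y$, then $(x_*-\bar y,\bar y)$ is a saddle point. The statement becomes false if $c_n$ is replaced by any $c\in[0,c_n)$.*

*Proof.* Fix a positive definite $A_0\in\mathcal K$. The set $\mathcal K_{c_n}$ is convex and contains $\mathcal K$. Put $m=\inf_Y\varphi$ and
$$\theta(h)=\sup\{\langle Ah,h\rangle:A\in\mathcal K_{c_n},\ A\succeq0\}\in[0,\infty].$$

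**Claim 1.** *There is $\bar y\in\mathbb R^n$ such that $\frac12\theta(y-\bar y)\le\varphi(y)-m$ on $Y$. Every minimizing sequence of $\varphi$ converges to $\bar y$.*

Let $A\in\mathcal K_{c_n}$ be positive definite. The function $x\mapsto\sup_{y\in Y}(q_A(x+y)-\varphi(y))$ is lower semicontinuous and coercive. By hypothesis its infimum is $-m$, and this infimum is attained at some $x_A$. Thus
$$q_A(x_A+y)\le\varphi(y)-m\qquad\forall y\in Y.$$
Every minimizing sequence of $\varphi$ therefore converges to $-x_A$. So the point $\bar y:=-x_A$ does not depend on $A$. For a positive semidefinite $A\in\mathcal K_{c_n}$, apply the inequality to $(1-t)A+tA_0$ and let $t\downarrow0$. The claim follows.

**Claim 2.** *One has $J(x_*+h)-J(x_*)\le\frac12\theta(h)$ for all $h$.*

We may assume that $h\ne0$ and $\theta(h)<\infty$.

If $n=1$, then $\theta(h)=\beta h^2$ with $\beta=\sup\mathcal K$, and $J(x)-\beta x^2/2$ is concave. Hence there is $p$ with $J(x_*+t)-J(x_*)\le pt+\beta t^2/2$ for all $t$. Since $x_*$ is a minimizer, $p=0$, which proves the claim in this case.

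Let $n\ge2$. The convex set
$$\{(A,\ \langle Ah,h\rangle-\theta(h)):A\in\mathcal K_{c_n}\}$$
does not meet the open convex cone $\{(A,t):A\succ0,\ t>0\}$. By separation, there is a nonzero pair $(B,\nu)$ with $B\succeq0$ and $\nu\ge0$ such that
$$\operatorname{tr}(BA)+\nu\big(\langle Ah,h\rangle-\theta(h)\big)\le0\qquad\forall A\in\mathcal K_{c_n}.$$
The choice $A=A_0$ rules out $\nu=0$, so we may take $\nu=1$.

Put $Q=B+hh^{\mathsf T}$. Let $\alpha$ and $\beta$ be the infimum and supremum of $\operatorname{tr}(QA)$ over $A\in\mathcal K$. The last inequality says that
$$\beta+c_n(\beta-\alpha)\le\theta(h).$$
Since $c_n>0$, both $\alpha$ and $\beta$ are finite.

Consider
$$u(z)=J(x_*+Q^{1/2}z)-J(x_*).$$
If $J$ is replaced by a mollification $J*\eta$, the Laplacian of this function equals $\operatorname{tr}(Q\nabla^2(J*\eta))$, which lies in $[\alpha,\beta]$. By locally uniform convergence, $\alpha\le\Delta u\le\beta$. This argument is valid also when $Q$ is singular.

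Since $|\langle h,z\rangle|\le\|Q^{1/2}z\|$ for all $z$, we can write $h=Q^{1/2}\zeta$ with $\|\zeta\|\le1$. Theorem 2.4 applied to $u$ now gives
$$J(x_*+h)-J(x_*)=u(\zeta)\le\tfrac12\theta(h)\|\zeta\|^2\le\tfrac12\theta(h).$$
This proves the claim.

The two claims imply (4). Remark 2.2(i) then gives (2) and the assertion about saddle points.

Finally, let $0\le c<c_n$, and take the counterexample $J_\varepsilon$ from Theorem 2.4. Put
$$\mathcal K=\{A:\alpha_\varepsilon\le\operatorname{tr}A\le\beta_\varepsilon\},\qquad Y=[0,e_1],\qquad\varphi(y)=\frac\lambda2\|y\|^2,$$
where $\lambda=\beta_\varepsilon+c(\beta_\varepsilon-\alpha_\varepsilon)$. Every positive definite $A\in\mathcal K_c$ satisfies $\|A\|\le\operatorname{tr}A\le\lambda$. So (2) holds for $q_A$ by Remark 2.2(ii), while it fails for $J_\varepsilon$. $\Box$

In particular, the operator norm in Ricceri's problem can be replaced by any seminorm.

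**Corollary 2.8.** *Let $N$ be a seminorm on the symmetric $n\times n$ matrices, and put*
$$\ell=\sup\{\|A\|:A\succeq0,\ N(A)\le1\}.$$
*Let $\lambda(N)$ be the infimum of those $\lambda\ge0$ for which (3) holds for all nonempty closed convex $Y$ and all continuous coercive $J$ with $N(\nabla^2J)\le1$. Then*
$$\ell\le\lambda(N)\le(1+2c_n)\,\ell\le1.92\,\ell.$$
*Thus some finite $\lambda$ works if and only if $N$ vanishes at no nonzero positive semidefinite matrix.*

*Proof.* For $\mathcal K=\{N\le1\}$ we have $\mathcal K_{c_n}=(1+2c_n)\mathcal K$. The upper bound follows from Theorem 2.7 and Remark 2.2(ii).

If $\lambda<\ell$, there is a positive definite $A\in\mathcal K$ with $\|A\|>\lambda$. For $J=q_A$ and $Y=\mathbb R^n$, the right side of (3) is $+\infty$. This proves the lower bound. The last assertion follows from the compactness of $\{A\succeq0:\|A\|=1\}$. $\Box$

## 3. An Illustrative Example

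An explicit function in the plane shows that the enlargement of $\mathcal K$ is needed even when $\mathcal K=-\mathcal K$.

**Example 3.1.** For $0<\delta<1$, define
$$b_\delta(r)=\begin{cases}\frac12\ln\frac1\delta-\frac14(\delta^{-2}-1)r^2&\text{if }0\le r\le\delta,\\[2pt] \frac12\ln\frac1r-\frac14(1-r^2)&\text{if }\delta<r\le1,\\[2pt] 0&\text{if }r>1.\end{cases}$$
The values and first derivatives match at $r=\delta$ and $r=1$. The function $b_\delta$ is nonincreasing, hence nonnegative. On $\mathbb R^2$, put
$$J(x)=\frac{27x_1^2+x_2^2}8+b_\delta(\|x-e_1\|).$$
Then $J$ is $C^1$ and coercive, and its unique minimizer is $0$, where it vanishes. On the three regions, $\Delta J$ equals $8-\delta^{-2}$, $8$ and $7$, respectively.

Take $\delta=\frac14$, so that $|\Delta J|\le8$. Every convex $q_A$ with this Laplacian bound satisfies (3) with $\lambda=8$ for all nonempty closed convex $Y$. However,
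$$J(e_1)=\frac{27}8+\ln2>4.$$
By Remark 2.2(iii), equality (3) fails for $J$ with $\lambda=8$ and $Y=[0,e_1]$. So the strict inequality sought by Ricceri does occur when $L$ bounds $|\Delta J|$ in place of the Lipschitz constant of $\nabla J$. By Theorem 2.4, equality is restored for every nonempty closed convex $Y$ once $\lambda\ge8+16c_2$, and in particular for $\lambda=16$.

As $\delta\downarrow0$, the bound $\Delta J\le8$ persists while $J(e_1)\to\infty$. Hence no value of $\lambda$ works under an upper bound on the Laplacian alone.

**Remark 3.2.** Theorem 2.4 also covers functions to which the concavity argument of [8] does not apply. Let $\chi\in C_c^\infty(\mathbb R^2)$ equal $1$ near $0$, and put
$$J(x)=\|x\|^2+\chi(x)\,(x_1^2-x_2^2)\ln\|x\|,\qquad J(0)=0.$$
This function is coercive. Its Laplacian is bounded, since
$$\Delta\big((x_1^2-x_2^2)\ln\|x\|\big)=\frac{4(x_1^2-x_2^2)}{\|x\|^2}.$$
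On the other hand, $\partial_2^2J(0,t)\to+\infty$ as $t\to0$. So there are no $x$ and $\lambda$ for which $y\mapsto J(x+y)-\frac\lambda2\|y\|^2$ is concave on $\mathbb R^2$.

## 4. Concluding Remarks

Under a convex constraint on the Hessian, the minimax equality (2) can be verified on convex quadratic functions after an enlargement of the constraint. The least coefficient that works for all constraints is the number $c_n$ in (6), and it is bounded independently of $n$.

A particular constraint may need less. By [8], the ball of the operator norm needs no enlargement in (3). It would be interesting to describe all sets $\mathcal K$ with this property.

Our extremal families have $(\beta-\alpha)/\beta\to0$, and we have not found the least $\lambda$ for a prescribed pair $\alpha<\beta$. For $|\Delta J|\le1$ and $n\ge2$, it is greater than $1$ by Example 3.1, extended constantly in the remaining variables, and it is at most $1+2c_n$.
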